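\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Cube-Root and Fourth-Root Laws for the Worst-Case Contraction of Primal-Dual Dynamics with Stiff Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Primal-Dual (PD) algorithm is strictly contracting on smooth, strongly convex problems with independent linear equality constraints, but the known rates fall like $1/L$ when the curvature $L$ of a single subsystem grows. This work determines how far they can be improved. We consider possibly non-autonomous problems whose Hessian stays between $I$ and a constant matrix $B\preceq LI$, and whose constant constraint matrix satisfies $EB^{-1}E^T\succeq\gamma I$. Every frozen Jacobian then has decay rate at least $\min\{1/2,\gamma\}$. We show that, for fixed $\gamma$ and $L\to\infty$, the worst-case contraction rate is asymptotic to $3(\gamma/L)^{1/3}$ with two or more constraints, and to $(4\pi^2\gamma/(3L))^{1/4}$ with one. The extremal examples have two subsystems, a fixed objective and a fast periodic demand. An explicit quadratic metric attains the first law, whereas no constant quadratic metric attains the order of the second. We deduce the asymptotic worst-case tracking error, show that augmenting the Lagrangian removes the slowdown, and illustrate the results on power dispatch with penalized capacity limits.
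\end{abstract}

\begin{IEEEkeywords}
Primal-dual dynamics, strict contraction, lower bounds, non-quadratic norms, time-varying optimization
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{etworked} systems are rarely made of equally responsive parts. A generator at its capacity limit hardly reacts to a price signal, and the remaining units must absorb any imbalance. In an optimization model such a subsystem is stiff: its cost has a very large curvature over part of its operating range. As the external conditions change, subsystems move into and out of their stiff ranges.

The primal-dual (PD) dynamics of Arrow, Hurwicz and Uzawa \cite{ahu} is a standard way to coordinate such networks \cite{feijer}. Nguyen, Vu, Turitsyn and Slotine \cite{nvts} proved that it is strictly contracting in a skew metric, even when it is non-autonomous, and derived tracking and robustness bounds in terms of the contraction rate. Related estimates appear in \cite{quli,cisneros,davydov,centorrino}. The skew parameter in \cite[Lemma 1]{nvts} must be smaller than $4/\|H\|_2$, where $H$ is the Hessian of the objective. A single stiff subsystem therefore degrades all the resulting bounds. Yet the eigenvalues of the Jacobian stay away from the imaginary axis as long as the other subsystems can meet the constraints. We ask how much of this loss is real.

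\subsection{The PD algorithm with stiff subsystems}
To minimize $g(x,t)$ over $x\in\mathbb{R}^n$ subject to $m$ constraints $Ex=q(t)$, the PD dynamics evolves $z=(x,\nu)$ by
\begin{equation}\label{eq:PD}
\dot x=-\partial_xg(x,t)-E^T\nu,\qquad \dot\nu=Ex-q(t).
\end{equation}
The matrix $E$ is constant. The demand $q$, the gradient $\partial_xg$ and the Hessian $H=\partial_{xx}g$ are continuous. For $\gamma>0$, let $\mathcal P_m(\gamma,L)$ be the class of such problems, in any primal dimension, for which some constant symmetric matrix $B$ satisfies
\begin{equation}\label{eq:class}
I\preceq H(x,t)\preceq B\preceq LI,\qquad EB^{-1}E^T\succeq\gamma I .
\end{equation}
The lower bound $I$ only fixes the unit of time. The constant $\gamma$ bounds from below the curvature $EH^{-1}E^T$ of the dual problem.

In a distributed problem, $g=\sum_kg_k(x_k,t)$ and $Ex=\sum_kE_kx_k$. If subsystem $k$ has curvature at most $L_k$, the second condition in \eqref{eq:class} reads $\sum_kE_kE_k^T/L_k\succeq\gamma I$. Thus $\gamma$ is set by the responsive subsystems and $L$ by the stiffest one. The regime of interest is $L\to\infty$ with $\gamma$ fixed.

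The \emph{true rate} of a problem is the supremum of the numbers $\beta$ for which there is a constant $C$ such that any two trajectories satisfy
\begin{equation}\label{eq:true}
|z(t)-\tilde z(t)|\le Ce^{-\beta(t-t_0)}|z(t_0)-\tilde z(t_0)|,\qquad t\ge t_0\ge0,
\end{equation}
in the Euclidean norm. No metric uniformly equivalent to the Euclidean one can certify more, even if it depends on state and time. We write $\beta_m(\gamma,L)$ for the infimum of the true rate over $\mathcal P_m(\gamma,L)$.

\subsection{Contributions}
Our main result, Theorem \ref{th:main}, states that for fixed $\gamma$ and $L\to\infty$,
\begin{equation}\label{eq:laws}
\beta_1(\gamma,L)\sim\Big(\frac{4\pi^2\gamma}{3L}\Big)^{1/4},\qquad
\beta_m(\gamma,L)\sim3\Big(\frac{\gamma}{L}\Big)^{1/3}\quad(m\ge2).
\end{equation}
In Section \ref{sec:upper} we construct norms that certify these rates, with explicit bounds for finite $L$. In Section \ref{sec:lower} we give matching examples, and show that constant quadratic metrics are limited to the cube-root law even when $m=1$. Section \ref{sec:app} treats tracking errors and the augmented Lagrangian, and Section \ref{sec:power} treats a dispatch problem.

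The best earlier general contraction rate for \eqref{eq:PD} that we know of is
\begin{equation}\label{eq:known}
\tfrac14\min\{\sigma_{\min}^2/L,\ \sigma_{\min}^2/\sigma_{\max}^2\},
\end{equation}
where $\sigma_{\min},\sigma_{\max}$ are the extreme singular values of $E$; see \cite{davydov} and its extension \cite[Theorem 4.2]{centorrino}. Over $\mathcal P_m(\gamma,L)$ it guarantees at best the order $\gamma/L$. Global exponential stability with nonsmooth blocks is proved in \cite{opj} under a range condition on the smooth blocks, which plays a role similar to \eqref{eq:class}. That result concerns the equilibria of an autonomous flow on the proximal augmented Lagrangian.

It is classical that frozen eigenvalues do not determine time-varying behavior \cite{markus}, and that quadratic Lyapunov functions can be conservative for switched systems \cite{dayawansa}. Oscillating damping is also known to slow the decay of waves \cite{ghisi}. The contribution here is the sharp asymptotic size of these effects for PD dynamics, and their dependence on the number of constraints.

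\section{Strict contraction of stiff PD dynamics}\label{sec:upper}
We use $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|$ for a norm in which the system contracts, and $(y)_+=\max\{y,0\}$. Condition \eqref{eq:class} is assumed throughout.

Contraction analysis \cite{lohmiller} studies virtual displacements, which for \eqref{eq:PD} obey
\begin{equation}\label{eq:var}
\delta\dot z=A\,\delta z,\qquad A=\begin{bmatrix}-H(t)&-E^T\\E&0\end{bmatrix},\qquad I\preceq H(t)\preceq B .
\end{equation}
The difference of two trajectories obeys an equation of the same form, with the Hessian averaged over the segment joining them. Hence \eqref{eq:PD} is contracting with rate $\beta$ in a constant norm if $e^{\beta t}\|\delta z(t)\|$ is non-increasing for every solution of \eqref{eq:var}. Inside the proofs of Sections \ref{sec:upper} and \ref{sec:lower} we drop the $\delta$ and write $z=(x,\nu)$ for a solution of \eqref{eq:var}. Such solutions satisfy
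\begin{equation}\label{eq:energy}
\tfrac{d}{dt}|z|^2=-2x^THx\le0 .
\end{equation}

We first record that stiffness does not slow the frozen system. The argument is a standard one for saddle point matrices; see \cite{benzi}.

\begin{lemma}\label{lem:frozen}
At each instant, every eigenvalue of $A$ has real part at most $-\min\{1/2,\gamma\}$.
\end{lemma}
\begin{proof}
Let $(x,\nu)$ be an eigenvector with eigenvalue $\lambda$. If $\lambda$ is not real, then $x\ne0$ and $\lambda^2|x|^2+\lambda x^*Hx+|Ex|^2=0$. Hence $\operatorname{Re}\lambda=-x^*Hx/(2|x|^2)\le-1/2$. If $\lambda>-1$ is real, then $x=-(H+\lambda I)^{-1}E^T\nu$, so $-\lambda$ is an eigenvalue of $E(H+\lambda I)^{-1}E^T\succ0$. Thus $\lambda<0$. Then $(H+\lambda I)^{-1}\succeq B^{-1}$, which gives $-\lambda\ge\gamma$.
\end{proof}

Both of our norms use the following right inverse of $E$, which assigns an imbalance mainly to the responsive subsystems:
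\begin{equation}\label{eq:R}
R=B^{-1}E^T(EB^{-1}E^T)^{-1},\qquad ER=I,\qquad R^TR\preceq R^THR\preceq R^TBR\preceq\gamma^{-1}I .
\end{equation}
Fix an accuracy $\eta\in(0,1/8]$, put
\[
\theta=1-4\eta,\qquad L_\eta=\frac{L+1/\eta}{1-2\eta},
\]
and let $b$ be a target rate with
\begin{equation}\label{eq:cap}
0<b\le\tfrac14\eta^2\min\{1,\gamma\}.
\end{equation}
For $\sigma>0$ define $\psi(\sigma)=2\min\{b/\sigma^2,\,1/L_\eta\}$. These definitions give
\begin{equation}\label{eq:small}
\frac{b}{\sqrt\gamma}\le\frac{\eta^2}{4},\qquad \frac{b^2}{4\eta\gamma}\le\eta b,\qquad \sigma\psi\le\eta^{3/2},\qquad\sigma^2\psi\le2b,\qquad
\sigma^2\psi-\frac{L_\eta}{4}\sigma^2\psi^2\ge\min\Big\{b,\frac{\sigma^2}{L_\eta}\Big\}.
\end{equation}

\begin{lemma}\label{lem:ineq}
For $I\preceq H\preceq B$, all $x,v\in\mathbb{R}^n$ and all $w\in\mathbb{R}^m$,
\[
(1-\eta)x^THx+x^TH(Rw+v)\ge(1-3\eta)|x|^2-\frac{|w|^2}{4\eta\gamma}-\frac{L_\eta}{4}|v|^2 .
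\]
\end{lemma}
\begin{proof}
Completing the square and using \eqref{eq:R} gives $\eta x^THx+x^THRw\ge-|w|^2/(4\eta\gamma)$. With $c=1-2\eta$ and $y=x+v/(2c)$,
\[
c\,x^THx+x^THv=c\,y^THy-\frac{v^THv}{4c}\ge c|y|^2-\frac{L|v|^2}{4c}.
\]
Finally, $|y|^2\ge(1-\eta)|x|^2-|v|^2/(4c^2\eta)$ and $c(1-\eta)\ge1-3\eta$.
\end{proof}

\subsection{A quadratic metric}
We keep the triangular form of the metric in \cite{nvts} and replace its block $\alpha E^T$ by a matrix $F$:
\begin{equation}\label{eq:Theta}
\Theta=\begin{bmatrix}I&F\\0&(I-F^TF)^{1/2}\end{bmatrix},\qquad F=R\,\phi(S)+E^T\psi(S).
\end{equation}
Here $S=(EE^T)^{1/2}$ and $\phi(\sigma)=\min\{b,\,2\theta\sqrt\gamma/\sigma\}$. Cross terms built from an inverse of the coupling operator are familiar in hypocoercivity \cite{dms}.

\begin{lemma}\label{lem:quad}
Suppose that \eqref{eq:cap} holds and that every singular value $\sigma$ of $E$ satisfies
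\begin{equation}\label{eq:bquad}
b\le\frac{2\theta\sqrt\gamma}{\sigma}+\frac{\sigma^2}{L_\eta}.
\end{equation}
Then \eqref{eq:PD} is contracting with rate $\theta b$ in the norm $\|z\|=|\Theta z|$, and \eqref{eq:true} holds with $\beta=\theta b$ and $C=1/\theta$.
\end{lemma}
\begin{proof}
By \eqref{eq:R} and \eqref{eq:small}, $|F|\le\eta^2/4+\eta^{3/2}\le\eta$. So $V=|\Theta z|^2=|z|^2+2x^TF\nu$ lies between $(1-\eta)|z|^2$ and $(1+\eta)|z|^2$. Along \eqref{eq:var},
\begin{equation}\label{eq:Vdot}
\tfrac12\dot V=-x^THx-x^THF\nu-\nu^TEF\nu+x^TFEx .
\end{equation}
We have $EF=\phi(S)+S^2\psi(S)$. Apply Lemma \ref{lem:ineq} with $w=\phi(S)\nu$ and $v=E^T\psi(S)\nu$. By \eqref{eq:small} and \eqref{eq:bquad}, at each singular value,
\[
\phi+\sigma^2\psi-\frac{L_\eta}{4}\sigma^2\psi^2\ge\min\Big\{b,\frac{2\theta\sqrt\gamma}{\sigma}\Big\}+\min\Big\{b,\frac{\sigma^2}{L_\eta}\Big\}\ge b .
\]
Hence the first three terms of \eqref{eq:Vdot} sum to at most $-(1-3\eta)|x|^2-(1-\eta)b|\nu|^2$.

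For the last term, write $x=x_\parallel+x_\perp$ with $x_\parallel=E^Ty$ and $Ex_\perp=0$. Then
\begin{align*}
x_\parallel^TR\phi(S)Ex&=y^T\phi(S)S^2y\le b|x_\parallel|^2,\\
x_\perp^TR\phi(S)Ex&\le\gamma^{-1/2}|\phi(S)E|\,|x_\perp||x_\parallel|\le2\theta|x_\perp||x_\parallel|\le\theta|x|^2,\\
x^TE^T\psi(S)Ex&\le2b|x|^2 .
\end{align*}
Altogether $\frac12\dot V\le-(\eta-3b)|x|^2-(1-\eta)b|\nu|^2\le-\frac{1-\eta}{1+\eta}\,bV\le-\theta bV$. The value of $C$ follows from $\sqrt{(1+\eta)/(1-\eta)}\le1/\theta$.
\end{proof}

By the arithmetic-geometric mean inequality, the right side of \eqref{eq:bquad} is at least
\begin{equation}\label{eq:amgm3}
3(\theta^2\gamma/L_\eta)^{1/3}.
\end{equation}
Taking $\eta=1/8$, so that $\theta=1/2$ and $L_\eta\le12L$, we obtain the following bound.

\begin{corollary}\label{co:explicit}
Every problem in $\mathcal P_m(\gamma,L)$ is contracting in a constant quadratic metric with rate
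\[
\min\Big\{\frac{\min\{1,\gamma\}}{512},\ \max\Big\{\frac25\Big(\frac\gamma L\Big)^{1/3},\ \frac{\sqrt\gamma}{2|E|},\ \frac{\sigma_{\min}^2}{24L}\Big\}\Big\}.
\]
\end{corollary}

Note that, for fixed $E$ and $\gamma$, this rate stays bounded away from zero as $L\to\infty$, while \eqref{eq:known} vanishes. The choice $B=LI$, $\gamma=\sigma_{\min}^2/L$ is always available, and with it the corollary is never worse than \eqref{eq:known} by more than an absolute constant.

\subsection{A non-quadratic norm for one constraint}
By \eqref{eq:energy}, a displacement decays slowly only if it is mostly dual. The dual displacement must also keep changing direction, since otherwise it drives the responsive subsystems. With two constraints it can rotate. With one constraint it has to pass through zero, and at that moment the whole displacement is primal. The next lemma measures the resulting loss.

\begin{lemma}\label{lem:one}
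Let $m=1$ and $\sigma=|E|$. Suppose that \eqref{eq:cap} holds and
\begin{equation}\label{eq:bone}
b\le\theta^2\Big(\frac{3\pi\sqrt\gamma}{8\sigma}\Big)^{2/3}+\frac{\sigma^2}{L_\eta}.
\end{equation}
Then \eqref{eq:PD} is contracting with rate $\theta b$ in a constant norm, and \eqref{eq:true} holds with $\beta=\theta b$ and $C=1/\theta$.
\end{lemma}
\begin{proof}
Let $b_1=\min\{b,\theta^2(3\pi\sqrt\gamma/(8\sigma))^{2/3}\}$ and $b_2=\min\{b,\sigma^2/L_\eta\}$, so that $b_1+b_2\ge b$. Define odd $C^1$ functions $\chi$ and $\Gamma$ by
\[
\chi'(u)=\frac{4\sqrt{(1-\eta-u^2)_+}}{\pi(1-\eta)},\qquad \Gamma'(s)=(b_1-\theta\gamma s^2)_+ .
\]
Then $|\chi|\le1$, and $\chi(u)=\operatorname{sign}u$ when $u^2\ge1-\eta$. Also
\begin{equation}\label{eq:Gamma}
|\Gamma|\le\frac{2b_1^{3/2}}{3\sqrt{\theta\gamma}}\le\frac{\pi\theta^{5/2}}{4\sigma}.
\end{equation}

For a nonzero solution of \eqref{eq:var}, put $\xi=x/|z|$, $u=\nu/|z|$, $p=E\xi$, $s=R^T\xi$ and $D=\xi^TH\xi$. Then $|\xi|^2+u^2=1$, $|p|\le\sigma|\xi|$ and $\gamma s^2\le|\xi|^2$. Differentiation gives
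\[
\tfrac{d}{dt}\log|z|=-D,\qquad \dot u=p+Du,\qquad \dot p=-EH\xi-\sigma^2u+Dp,\qquad \dot s=-R^TH\xi-u+Ds .
\]
With $\psi=\psi(\sigma)$, consider
\[
W=\log|z|+\psi\,pu+\chi(u)\Gamma(s).
\]
Its derivative is
\[
\dot W=-(1-\varrho)D-\xi^TH(R\chi\Gamma'+\psi uE^T)-\psi\sigma^2u^2+\psi p^2+p\chi'\Gamma-u\chi\Gamma',
\]
where $\varrho=2\psi pu+u\chi'\Gamma+\chi s\Gamma'$.

By \eqref{eq:small}, $|2\psi pu|\le\eta^{3/2}$, and both $|\Gamma(s)|$ and $|s\Gamma'(s)|$ are at most $b|s|\le\eta^2/4$. Since $\chi'\le2$, it follows that $|\varrho|\le\eta$ and $\big|W-\log|z|\big|\le\eta/2$. Now apply Lemma \ref{lem:ineq} with $w=\chi\Gamma'$ and $v=\psi uE^T$. Using \eqref{eq:small} and $2b\le\eta/2$, we get
\begin{equation}\label{eq:Wdot}
\dot W\le-(\theta+\eta/2)|\xi|^2-b_2u^2+p\chi'\Gamma-u\chi\Gamma'+\eta b .
\end{equation}

Suppose first that $|\xi|^2\ge\eta$. From $\chi'(u)\le4|\xi|/(\pi(1-\eta))$ and \eqref{eq:Gamma} we have $|p\chi'\Gamma|\le\theta|\xi|^2$. Also $u\chi\Gamma'\ge0$. Hence $\dot W\le-\eta^2/2+\eta b\le-b$.

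Suppose next that $|\xi|^2<\eta$. Then $\chi'=0$ and $u\chi=|u|\ge u^2\ge1-\eta$. Since $\theta\gamma s^2+\Gamma'\ge b_1$, inequality \eqref{eq:Wdot} gives
\[
\dot W\le-\theta\gamma s^2-(1-\eta)(b_2+\Gamma')+\eta b\le-(1-\eta)(b_1+b_2)+\eta b\le-(1-2\eta)b .
\]

In both cases $\dot W\le-\theta b$. Therefore $|z(t)|\le e^{\eta}e^{-\theta bt}|z(0)|$ for every piecewise continuous $H(t)$ between $I$ and $B$, and $e^\eta\le1/\theta$. As in converse Lyapunov theory \cite{molchanov}, let $\|z_0\|$ be the supremum of $e^{\theta bt}|z(t)|$ over $t\ge0$ and all such $H(\cdot)$, with $z(0)=z_0$. This is a norm, with $|z_0|\le\|z_0\|\le e^\eta|z_0|$. Concatenating two Hessian signals shows that $e^{\theta bt}\|z(t)\|$ is non-increasing.
\end{proof}

Split the first term on the right of \eqref{eq:bone} into three equal parts. The arithmetic-geometric mean inequality then shows that the right side is at least
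\begin{equation}\label{eq:amgm4}
\theta^{3/2}\Big(\frac{4\pi^2\gamma}{3L_\eta}\Big)^{1/4}.
\end{equation}

\section{Limits of strict contraction}\label{sec:lower}
All our examples come from one family. For $m\in\{1,2\}$, $a>0$ and $x=(x_0,x_1)\in\mathbb{R}^m\times\mathbb{R}^m$, let
\begin{equation}\label{eq:example}
g(x)=\tfrac12|x_0|^2+\tfrac12|x_1|^2+U(|x_1|),\qquad Ex=\sqrt\gamma\,x_0+a\,x_1 .
\end{equation}
The penalty $U$ is $C^\infty$, vanishes on $[0,1]$, and satisfies $0\le U''\le L-1$, with $U''=L-1$ on $[1+\varepsilon_0,\infty)$. The smoothing width $\varepsilon_0>0$ will be chosen small, depending on $a$ and $L$. In the variable $x_1$, the radial curvature of $g$ is $1+U''$ and the tangential curvature is $1+U'/|x_1|$. Both lie in $[1,L]$, so \eqref{eq:class} holds with $B=\operatorname{diag}(I,LI)$.

The demand can steer $x_1$ along any smooth periodic curve $x_1^\circ(t)$. Indeed, put $\nu^\circ=-(\dot x_1^\circ+\partial_{x_1}g)/a$, let $x_0^\circ$ be the periodic solution of $\dot x_0=-x_0-\sqrt\gamma\nu^\circ$, and set $q=Ex^\circ-\dot\nu^\circ$. Then $(x^\circ,\nu^\circ)$ is a periodic trajectory of \eqref{eq:PD}.

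A \emph{mode of rate $\beta$} is a virtual displacement along this trajectory of the form $e^{-\beta t}w(t)$, with $w$ periodic and nonzero. Differentiating \eqref{eq:true} with respect to the initial state shows that the true rate is at most the rate of any mode. In this section $\gamma$ is fixed and $a\to\infty$.

\subsection{Two constraints}
We let the stiff direction rotate, in the manner of the Markus--Yamabe example \cite{markus}.

\begin{lemma}\label{lem:rotate}
Let $m=2$, $a^3=O(L)$ and $\varepsilon_0\le L^{-2}$. For a suitable sinusoidal demand, \eqref{eq:example} has a mode of rate
\begin{equation}\label{eq:rate2}
\beta=(1+o(1))\Big(\frac{2\sqrt\gamma}{a}+\frac{a^2}{L}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Identify $\mathbb{R}^2$ with $\mathbb{C}$. Put $\varepsilon=\sqrt\gamma/a$ and $\omega=(a\sqrt\gamma)^{1/2}$, so that $\gamma/\omega^2=\omega^2/a^2=\varepsilon$. Take $x_1^\circ=(1+\varepsilon_0)e^{i\omega t}$, for which $q$ is a multiple of $e^{i\omega t}$. On this circle the radial curvature is $L$ and the tangential curvature is a constant $h_0\in[1,1+1/L]$. The Hessian in $x_1$ therefore acts as
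\[
y\mapsto\frac{L+h_0}{2}\,y+\frac{L-h_0}{2}\,e^{2i\omega t}\,\overline y .
\]

We seek a displacement $e^{\lambda t}(\hat x_0,\hat x_1,\hat\nu)$ with $\lambda=-\beta+i\omega$. On its second component the Hessian acts as multiplication by the constant
\[
h=\frac{L+h_0}{2}+\frac{L-h_0}{2}\,\overline{\hat x_1}/\hat x_1 .
\]
By choosing the phase of $\hat x_1$ we can obtain any point of the circle with diameter $[h_0,L]$, that is, any solution of
\begin{equation}\label{eq:circle}
\operatorname{Re}(h-h_0)-\frac{|h-h_0|^2}{L-h_0}=0 .
\end{equation}
Equation \eqref{eq:var} becomes
\begin{equation}\label{eq:eig}
(\lambda+1)\hat x_0=-\sqrt\gamma\hat\nu,\qquad(\lambda+h)\hat x_1=-a\hat\nu,\qquad\lambda\hat\nu=\sqrt\gamma\hat x_0+a\hat x_1 .
\end{equation}
Let $Y=\lambda+\gamma/(\lambda+1)$. If $Y\neq0$ and $h=-\lambda-a^2/Y$, then \eqref{eq:eig} has a solution for every value of $\hat x_1$, with $\hat\nu=a\hat x_1/Y$. It remains to choose $\beta$ so that this $h$ satisfies \eqref{eq:circle}.

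Write $\beta=c\varepsilon$. Uniformly for $c$ in a bounded interval,
\[
Y=\varepsilon(1-c+o(1))+i\omega(1+o(1)),\qquad
h-h_0=(c-2+o(1))+i\frac{\omega}{\varepsilon}(1+o(1)),
\]
where all the $o(1)$ terms are real. Now $\omega^2/\varepsilon^2=a^2/\varepsilon$, and $a^2/(\varepsilon L)$ is bounded by assumption. So the left side of \eqref{eq:circle} equals $c-2-a^2/(\varepsilon L)+o(1)$. It is continuous in $c$, and hence vanishes at some $c=2+a^2/(\varepsilon L)+o(1)$.
\end{proof}

\subsection{One constraint}
Here we hold the second subsystem in its stiff range most of the time. We release it for exactly half an oscillation, which reverses the dual displacement. The drift of the first subsystem is then undone in the next interval, as in a spin echo \cite{hahn}.

\begin{lemma}\label{lem:echo}
Let $m=1$ and $a^{8/3}=O(L)$. For sufficiently small $\varepsilon_0$ and a suitable smooth periodic demand, \eqref{eq:example} has a mode of rate
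\begin{equation}\label{eq:rate1}
\beta\le(1+o(1))\Big(\Big(\frac{3\pi\sqrt\gamma}{8a}\Big)^{2/3}+\frac{a^2}{L}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Put
\[
\varepsilon=a^{-1/3},\qquad T=\Big(\frac{3\pi}{8\gamma a}\Big)^{1/3},\qquad\tau=\frac{\pi}{\sqrt{a^2+\gamma-1/4}} .
\]
Then $T$ is a constant multiple of $\varepsilon$, $\tau=\pi/a+O(\varepsilon^9)$, $a/L=O(\varepsilon^5)$ and $a^2/L=O(\varepsilon^2)$. We first study \eqref{eq:var} with $H=\operatorname{diag}(1,L)$ on $[0,2T)$ and $H=I$ on $[2T,2T+\tau)$, repeated periodically.

\emph{The period map.} Let $|z(0)|\le2$, so that $|z(t)|\le2$ by \eqref{eq:energy}. On the first interval, $\dot x_1=-Lx_1-a\nu$ gives
\begin{equation}\label{eq:x1}
|x_1(t)|\le e^{-Lt}|x_1(0)|+\frac aL\max_{[0,2T]}|\nu| .
\end{equation}
Hence $x_1(2T)=O(\varepsilon^5)$ and $a\int_0^{2T}|x_1|\,dt=O(\varepsilon^3)$. The remaining equations
\begin{equation}\label{eq:x0}
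\dot x_0=-x_0-\sqrt\gamma\nu,\qquad\dot\nu=\sqrt\gamma x_0+ax_1
\end{equation}
then show that $x_0$ and $\nu$ change by $O(\varepsilon)$.

On the second interval, let $\Pi=E^TE/|E|^2=\operatorname{diag}(0,1)+O(\varepsilon^3)$. The component $(I-\Pi)x$ decays like $e^{-t}$. The pair $(\Pi x,\nu)$ is a planar oscillator with eigenvalues $-\frac12\pm i\pi/\tau$. So this interval acts exactly as
\begin{equation}\label{eq:flip}
(x,\nu)\mapsto\big(e^{-\tau}(I-\Pi)x-e^{-\tau/2}\Pi x,\ -e^{-\tau/2}\nu\big),
\end{equation}
which is $\operatorname{diag}(1,-1,-1)+O(\varepsilon^3)$. The period map is therefore $\operatorname{diag}(1,0,-1)+O(\varepsilon)$. It has a simple real eigenvalue $\Lambda=-1+O(\varepsilon)$, with an eigenvector $z(0)=(O(\varepsilon),O(\varepsilon),1)$.

\emph{The eigensolution.} Start from this eigenvector. From $\Lambda x_1(0)=-x_1(2T)+O(\varepsilon^3)$ we get $x_1(0)=O(\varepsilon^3)$. On $[0,2T]$ we have $x_0=O(\varepsilon)$, so \eqref{eq:x0} gives $\nu=1+O(\varepsilon^2)$ and $x_0(t)=x_0(0)-\sqrt\gamma\,t+O(\varepsilon^2)$. Together with $\Lambda x_0(0)=x_0(2T)+O(\varepsilon^3)$, this yields
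\[
x_0(t)=\sqrt\gamma\,(T-t)+O(\varepsilon^2),\qquad0\le t\le2T .
\]

\emph{The loss per period.} The last formula and \eqref{eq:x1} give
\[
\int_0^{2T}x_0^2\,dt=\tfrac23\gamma T^3+O(\varepsilon^4),\qquad
\int_0^{2T}Lx_1^2\,dt\le\frac{2Ta^2}{L}+O(\varepsilon^5).
\]
By \eqref{eq:flip}, the second interval lowers $|z|^2$ by $\tau+O(\varepsilon^5)$. Since $|z(0)|\ge1$, identity \eqref{eq:energy} implies
\[
0\le1-\Lambda^2\le\tfrac43\gamma T^3+\frac{4Ta^2}{L}+\frac\pi a+O(\varepsilon^4).
\]
The rate of the eigensolution is thus
\[
\frac{-\log\Lambda^2}{2(2T+\tau)}\le(1+o(1))\Big(\frac{\gamma T^2}{3}+\frac{\pi}{4aT}+\frac{a^2}{L}\Big)=(1+o(1))\Big(\gamma T^2+\frac{a^2}{L}\Big),
\]
which is the right side of \eqref{eq:rate1}.

\emph{Realization.} With $\Omega=2\pi/(2T+\tau)$, take $x_1^\circ(t)=1+\frac12[\cos\Omega(t-T)-\cos\Omega T]$. This curve exceeds $1$ on $(0,2T)$ and lies in $[0,1]$ for the rest of the period. As $\varepsilon_0\to0$ with $a$ and $L$ fixed, the Hessian along it converges boundedly and almost everywhere to the piecewise constant one. By Gronwall's inequality the period maps converge, and so do their simple real eigenvalues near $\Lambda$. A small enough $\varepsilon_0$ therefore preserves \eqref{eq:rate1}.
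\end{proof}

A real scalar displacement cannot rotate. A quadratic form, however, extends to complex displacements, and so it is still limited by the rotating mode.

\begin{lemma}\label{lem:noquad}
Let $m=1$ and $a^3=O(L)$. If the PD dynamics of \eqref{eq:example} is contracting with rate $\beta'$ in a constant quadratic metric, then $\beta'\le(1+o(1))(2\sqrt\gamma/a+a^2/L)$.
\end{lemma}
\begin{proof}
Let $P\succ0$ be the metric, and let $e_1$ be the unit vector of the coordinate $x_1$. Let $A(h)$ be the Jacobian for $H=\operatorname{diag}(1,h)$. With $h_c=(L+1)/2$, we have $A(h)=A(h_c)-(h-h_c)e_1e_1^T$. Both $h=1$ and $h=L$ occur in the state space, so every real $v$ satisfies
\begin{equation}\label{eq:real}
v^TP(A(h_c)+\beta'I)v+\tfrac{L-1}{2}\,|e_1^TPv|\,|e_1^Tv|\le0 .
\end{equation}
The solution of \eqref{eq:circle}--\eqref{eq:eig} in Lemma \ref{lem:rotate} applies equally with $h_0=1$. It gives $\hat z\in\mathbb{C}^3\setminus\{0\}$ and a complex $h$ with $|h-h_c|=(L-1)/2$, such that $A(h)\hat z=(-\beta+i\omega)\hat z$ and $\beta$ satisfies \eqref{eq:rate2}.

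As in proofs of the S-lemma \cite{polik}, multiply $\hat z$ by a phase so that $e_1^TP\hat z$ and $e_1^T\hat z$ have opposite arguments $\pm\vartheta$. Apply \eqref{eq:real} to $\operatorname{Re}\hat z$ and $\operatorname{Im}\hat z$, and add. The two products of absolute values carry the factors $\cos^2\vartheta$ and $\sin^2\vartheta$, so
\[
\operatorname{Re}\hat z^*P(A(h_c)+\beta'I)\hat z+\tfrac{L-1}{2}\,|e_1^TP\hat z|\,|e_1^T\hat z|\le0 .
\]
The left side is at least $\operatorname{Re}\hat z^*P(A(h)+\beta'I)\hat z=(\beta'-\beta)\hat z^*P\hat z$. Hence $\beta'\le\beta$.
\end{proof}

\subsection{The optimal rates}
Let $\beta_m^{\mathrm{quad}}(\gamma,L)$ be the infimum over $\mathcal P_m(\gamma,L)$ of the best rate certified by a constant quadratic metric. The metric may depend on the problem.

\begin{theorem}\label{th:main}
Fix $\gamma>0$ and let $L\to\infty$. Then
\[
\beta_1\sim\Big(\frac{4\pi^2\gamma}{3L}\Big)^{1/4},\qquad
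\beta_m\sim3\Big(\frac\gamma L\Big)^{1/3}\ \ (m\ge2),\qquad
\beta_m^{\mathrm{quad}}\sim3\Big(\frac\gamma L\Big)^{1/3}\ \ (m\ge1).
\]
The same holds if the class is restricted to smooth time-invariant objectives and smooth periodic demands.
\end{theorem}
\begin{proof}
Fix $\eta$. For large $L$, the quantities \eqref{eq:amgm3} and \eqref{eq:amgm4} satisfy \eqref{eq:cap}. They can then serve as $b$ in Lemmas \ref{lem:quad} and \ref{lem:one}, for every problem in the class. Letting $L\to\infty$ and then $\eta\to0$ proves that the three rates are asymptotically at least the stated values.

For the converse, take $a^3=\sqrt\gamma\,L$, which makes $2\sqrt\gamma/a+a^2/L=3(\gamma/L)^{1/3}$. Lemma \ref{lem:rotate} then bounds $\beta_2$, and Lemma \ref{lem:noquad} bounds $\beta_1^{\mathrm{quad}}$. For $m>2$, append $m-2$ uncoupled variables, each with cost $y^2/2$ and constraint $\sqrt\gamma\,y=0$. This preserves \eqref{eq:class} and the mode. The bound on $\beta_m^{\mathrm{quad}}$ for $m\ge2$ follows from $\beta_m^{\mathrm{quad}}\le\beta_m$.

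Finally, take $a^{8/3}=\frac L3(3\pi\sqrt\gamma/8)^{2/3}$ in Lemma \ref{lem:echo}. The right side of \eqref{eq:rate1} becomes $(1+o(1))(4\pi^2\gamma/(3L))^{1/4}$.
\end{proof}

Note that the demands in these examples are fast. Their frequencies are of order $L^{1/6}$ for $m=2$ and $L^{1/8}$ for $m=1$. Lemma \ref{lem:noquad} does not involve the demand, so it applies to autonomous problems as well.

\section{Applications}\label{sec:app}

\subsection{Tracking and robustness of PD systems}
Let $z^\star(t)$ be the instantaneous optimum, assumed continuously differentiable with bounded derivative. In \cite{nvts}, the steady-state distance to $z^\star$ is bounded by $\sup_t\|\dot z^\star\|/\beta$ in the contracting norm. Our norms are nearly Euclidean, so the same argument gives an asymptotically sharp bound in the original coordinates.

Suppose that a bounded disturbance $d(t)$ is added to \eqref{eq:PD}. The error $w=z-z^\star$ obeys $\dot w=A(t)w+d-\dot z^\star$, with $A(t)$ as in \eqref{eq:var}. Under the hypotheses of Lemma \ref{lem:quad} or Lemma \ref{lem:one}, variation of constants yields
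\begin{equation}\label{eq:track}
\limsup_{t\to\infty}|z-z^\star|\le\frac{\sup_t|\dot z^\star|+\sup_t|d|}{\theta^2b}.
\end{equation}

\begin{theorem}\label{th:track}
Let $K_m(\gamma,L)$ be the least constant such that $\limsup_{t\to\infty}|z-z^\star|\le K_m\sup_t|\dot z^\star|$ for all undisturbed trajectories of all problems in $\mathcal P_m(\gamma,L)$ with $z^\star$ as above, time-varying objectives included. For fixed $\gamma$ and $L\to\infty$,
\[
K_1\sim\Big(\frac{3L}{4\pi^2\gamma}\Big)^{1/4},\qquad K_m\sim\frac13\Big(\frac L\gamma\Big)^{1/3}\quad(m\ge2).
\]
\end{theorem}
\begin{proof}
The upper bounds follow from \eqref{eq:track}, with $b$ and $\eta$ chosen as in Theorem \ref{th:main}. For the lower bounds, take the mode $e^{-\beta t}w(t)$ used in that proof, and let $H(t)$ be the Hessian along its periodic trajectory. Then $\dot w=A(t)w+\beta w$, and $\beta>0$ by Corollary \ref{co:explicit}. Define $z^\star=(x^\star,\nu^\star)$ by $\dot z^\star=-\beta w$ and $z^\star(0)=0$, and set
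\[
g(x,t)=\tfrac12(x-x^\star)^TH(t)(x-x^\star)-(\nu^\star)^TEx,\qquad q=Ex^\star .
\]
This problem lies in $\mathcal P_m(\gamma,L)$, and its PD dynamics is $\dot z=A(t)(z-z^\star)$. So $z=z^\star+w$ is a trajectory. Since $w$ is periodic, $\limsup|z-z^\star|=\sup|w|=\sup|\dot z^\star|/\beta$.
\end{proof}

\subsection{Performance of augmented PD dynamics}
Both slow modes rely on a rapid motion of the dual displacement, whose velocity is $E\,\delta x$. The augmented Lagrangian penalizes exactly this quantity. The rate given for it in \cite[Theorem 4.2]{centorrino} still vanishes as $L\to\infty$. The next lemma shows that the dependence on $L$ can be removed.

\begin{lemma}\label{lem:aug}
Assume \eqref{eq:class}, let $c=\min\{1,\gamma\}$, and add $|Ex-q(t)|^2/(2c)$ to the objective. The resulting PD dynamics is contracting with rate $c/6$ in a constant quadratic metric.
\end{lemma}
\begin{proof}
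A displacement $z=(x,\nu)$ now obeys \eqref{eq:var} with $H+E^TE/c$ in place of $H$. Let $V=|z|^2+c\,x^TR\nu$. Since $c|R|\le1$, we have $\frac12|z|^2\le V\le\frac32|z|^2$. Using $ER=I$,
\[
\tfrac12\dot V=-x^THx-\tfrac1c|Ex|^2-\tfrac c2|\nu|^2-\tfrac c2x^THR\nu-\tfrac12\nu^TEx+\tfrac c2x^TREx .
\]
Put $X=(x^THx)^{1/2}$, $Y=|Ex|/\sqrt c$ and $Z=\sqrt c\,|\nu|$. By \eqref{eq:R},
\[
\tfrac12\dot V\le-X^2-Y^2-\tfrac12Z^2+\tfrac12(XZ+YZ+XY).
\]
Now use $XZ\le X^2+Z^2/4$, $YZ\le Y^2+Z^2/4$ and $XY\le(X^2+Y^2)/2$. This gives $\frac12\dot V\le-\frac14(X^2+Z^2)\le-\frac c4|z|^2\le-\frac c6V$.
\end{proof}

Thus augmentation recovers the frozen guarantee of Lemma \ref{lem:frozen} within a factor of six. By Theorem \ref{th:main}, it improves the worst-case true rate by an unbounded factor, although the objective was strongly convex to begin with.

\section{A power dispatch example}\label{sec:power}
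Consider an idealized dispatch problem with one unconstrained slack unit, of cost $\frac12|x_0|^2$, and $N$ limited units, of cost $\frac12|x_j|^2+U(|x_j|)$. A common price integrates the power imbalance with a fixed gain $k>0$. After rescaling the price, this is \eqref{eq:PD} with $E=\sqrt k\,[I\ \cdots\ I]$. For $m=1$, only active power is dispatched. For $m=2$, each $x_j$ consists of active and reactive power, and $U$ penalizes excess apparent power.

Condition \eqref{eq:class} holds with $\gamma=k$. By Lemma \ref{lem:frozen}, small-signal analysis gives a decay rate of at least $\min\{1/2,k\}$ at every operating point, for all $N$ and $L$. The guarantee \eqref{eq:known} is at most $k(N+1)/(4L)$, which vanishes as the limits become hard. The true rate lies between the two.

\begin{theorem}
Fix $k$, let $N\to\infty$ with $L\ge N^2$, and let $\varepsilon_0$ be sufficiently small, depending on $N$ and $L$. The infimum of the true rate over all continuous demands is asymptotic to
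\[
(3\pi/8)^{2/3}N^{-1/3}\quad(m=1),\qquad\qquad 2N^{-1/2}\quad(m=2).
\]
\end{theorem}
\begin{proof}
The lower bounds follow from Lemmas \ref{lem:one} and \ref{lem:quad} with $\gamma=k$ and $\sigma^2=k(N+1)$, on letting $N\to\infty$ and then $\eta\to0$. For the upper bounds, use the demand to steer all limited units along the same curve $x_1^\circ$. Displacements with $\delta x_1=\dots=\delta x_N=y/\sqrt N$ then obey, in the variables $(\delta x_0,y,\delta\nu)$, the displacement equation of \eqref{eq:example} with $a=\sqrt{kN}$. Lemmas \ref{lem:echo} and \ref{lem:rotate} apply, and the term $a^2/L=O(1/N)$ is negligible.
\end{proof}

Neither leading term depends on the gain $k$. With augmentation, Lemma \ref{lem:aug} gives a rate independent of $N$.

\section{Concluding remarks}
We have determined, to leading order, how far the contraction rates of PD dynamics can be improved when some subsystems are stiff and the others supply a fixed dual curvature. The dependence $1/L$ can be replaced by $L^{-1/3}$, and by $L^{-1/4}$ for a single constraint, and neither the exponents nor the constants in \eqref{eq:laws} can be improved. The second law is beyond the reach of constant quadratic metrics.

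Two questions remain. Our example with two constraints uses subsystems with two variables each. For objectives that are sums of functions of one variable, under several constraints, the results above only place the exponent between $1/4$ and $1/3$. The extremal demands are also fast, and we have not determined the worst-case rate when the Hessian along trajectories changes at a prescribed speed.

\end{document}
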